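# Discrete Data, Smooth Posteriors: The Law of the ℓ-values in Hidden Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-state hidden Markov model, optimal multiple testing procedures threshold the posterior null probabilities, or $\ell$-values, and their analysis rests on the regularity of the law of these statistics. For a chain with discrete observations this law can be singular. We show that the obstruction disappears in higher dimensions. Take a ferromagnetic Ising prior on $\mathbb Z^d$, $d\ge2$, with any parameters off the phase transition line, and two distinct emission laws. The $\ell$-value has a density if and only if the emission laws are mutually absolutely continuous. For $d\geq3$ it has a $C^\infty$ density if and only if the likelihood ratio has moments of all real orders. Binary observations suffice. On branching trees, with bounded log-likelihood ratios, the density is $C^\infty$ at every nonzero coupling. We deduce that on lattices, at almost every level, the empirical Bayes procedure loses power only at second order in the estimation error. The proof also gives absolute continuity of the local magnetisation of the random field Ising model with Bernoulli disorder, for all $d\ge2$ and $0<\beta<\beta_c$.

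**Keywords:** multiple testing, hidden Markov random fields, smoothing probabilities, absolute continuity, random field Ising model

## 1 Introduction

### 1.1 Aim of the Paper

Suppose that each site $x$ of a graph carries a hidden state $\theta_x\in\{0,1\}$ and an observation $X_x$ with density $f_{\theta_x}$, and that the hypotheses $\theta_x=0$ are tested simultaneously. When $\theta$ is a Markov chain or field, the natural procedures reject the sites with the smallest posterior null probabilities, called $\ell$-values. Their large sample behaviour is governed by the law of
$$\ell^\infty=P(\theta_0=0\mid X_x\text{ for all }x).$$

The theory asks this law to be regular. The monotone ratio condition of Sun and Cai (2009) presupposes a density. The optimality theorem of Abraham, Castillo and Gassiat (2021) needs a continuous and strictly increasing distribution function, and they verify this under a condition that excludes discrete data. In their Section 4.4 they single out the existence of a density for discrete data as a hard problem, related to a question of Blackwell (1957).

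We ask the same question for spatially arranged hypotheses: *when do discrete observations produce an $\ell$-value with a density?* On a chain the answer depends on the parameters. On a lattice or a branching tree it turns out to be much simpler.

- Theorem 1 treats hidden Ising fields off the phase transition line. It gives necessary and sufficient conditions for a density when $d\ge2$, and for a $C^\infty$ density when $d\ge3$. These conditions involve only the emission laws. Theorem 2 treats trees. Theorem 3 uses the density to obtain a second order bound on the power loss of the empirical Bayes procedure.
- Theorem 1 follows from Theorem 4, on Ising models in a general random field. That result also covers the classical model with independent fields $\pm h$.

### 1.2 Context

*Multiple testing.* The $\ell$-value procedure was analysed for parametric chains by Sun and Cai (2009) and for nonparametric chains by Abraham, Castillo and Gassiat (2021). Shu, Nan and Koeppe (2015) use it with hidden Ising fields in three-dimensional imaging. Regularity near the threshold is known to give fast rates for plug-in rules (Audibert and Tsybakov, 2007). Here that regularity is proved from the model.

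*Chains.* For a chain with finitely many observed symbols, the filter is a random composition of Möbius maps. Its law, the Blackwell measure, is singular for some parameters and absolutely continuous for almost all parameters in other regions (Bárány and Kolossváry, 2015). Singular laws likewise occur in the random field Ising chain (Bruinsma and Aeppli, 1983). The log-odds of $\ell^\infty$ add a forward and a backward filter, so the chain problem concerns convolutions of fractal measures. For recent progress on such convolutions see Algom, Rodriguez Hertz and Wang (2026).

*Fields and trees.* For *linear* functionals of independent discrete variables on $\mathbb Z^d$, the growth of spheres has a smoothing effect (Chulaevsky, 2016). There the characteristic function is an explicit product. A posterior probability is nonlinear, has no such formula, and depends on each observation through a random weight. On trees, Yu and Polyanskiy (2022) prove uniqueness for the distributional fixed point equation of the symmetric model. We know of no earlier proof of absolute continuity for discrete observations or discrete random fields on $\mathbb Z^d$, $d\geq2$, nor of smoothness on trees.

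*Borrowed ideas.* Lemma 6 uses the domination argument of Newman (1980) for associated variables. Lemma 10 is a quantitative form of the monotonicity argument for conditional mixing in Rebeschini and van Handel (2015). Proving absolute continuity one scale at a time follows the general strategy of Varjú (2019) and Kittle (2023).

### 1.3 Setting

Write $|x|$ for the supremum norm on $\mathbb Z^d$, $B_R(x)=\{y:|y-x|\le R\}$ and $B_R=B_R(0)$. Put $\sigma_x=2\theta_x-1$. Given a coupling $\beta>0$, real fields $h=(h_x)$, a finite set $B$ and a boundary condition $\eta$, let $\langle\cdot\rangle^\eta_{B,h}$ denote expectation under the law proportional to
$$\exp\Big(\beta\sum_{\{x,y\}\cap B\ne\emptyset}\sigma_x\sigma_y+\sum_{x\in B}h_x\sigma_x\Big),\qquad \sigma=\eta\text{ off }B,$$
where the first sum is over nearest neighbour edges. Define the boundary influence
$$\gamma_{x,R}(h)=\langle\sigma_x\rangle^+_{B_R(x),h}-\langle\sigma_x\rangle^-_{B_R(x),h}.$$
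A set is *$R$-separated* if its points are at mutual distance at least $2R+2$. The boxes $B_R(x)$ around its points are then conditionally independent given the remaining spins.

We use the following standard facts (Friedli and Velenik, 2017, Chapter 3).

- Increasing functions are positively correlated (the FKG inequality), and their expectations increase with $\eta$ and $h$.
- As $R\to\infty$, $\langle\cdot\rangle^+_{B_R,h}$ converges to a Gibbs measure $\nu_h$. The FKG inequality for local functions passes to $\nu_h$, and to $\nu_h$ conditioned on one spin.
- The influence $\gamma_{x,R}(h)$ decreases with $R$. If it tends to zero for all $x$, then $\nu_h$ is the only Gibbs measure.

In the hidden model, $\sigma$ has law $\nu_b$ for a constant field $b\in\mathbb R$. Given $\theta$, the $X_x$ are independent with laws $F_{\theta_x}$ on an arbitrary measurable space. Let $f_0,f_1$ be their densities for a dominating measure, and put
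$$L=\log(f_1/f_0),\qquad \pi_j=P(\theta_0=j),\qquad \ell_x^\infty=P(\theta_x=0\mid X),\qquad \ell^\infty=\ell_0^\infty.$$
Positive constants $c,C$ depend on the model and may change between lines.

### 1.4 Outline of the Paper

Section 2 states the results on $\ell$-values and testing, and Section 3 those on random fields. Section 4 discusses their scope. Proofs are in Section 5, with two auxiliary lemmas in Appendix A.

## 2 The Law of the ℓ-values

### 2.1 Existence and Smoothness of the Density

**Assumption A.** $F_0\ne F_1$.

**Assumption B.** $\beta>0$, and either $b\ne0$ or $\beta<\beta_c(d)$, the critical coupling.

Assumption B removes only the half-line $\{b=0,\ \beta\ge\beta_c\}$. We use it through the known fact that it implies exponential weak mixing:
$$\gamma_{0,R}(b)\le C_0e^{-c_0R}\qquad(R\ge1).\tag{1}$$
See Aizenman, Barsky and Fernández (1987) and Duminil-Copin and Tassion (2016) for $b=0$, and Ott (2020) for $b\ne0$.

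**Theorem 1.** *Let $d\ge2$ and grant Assumptions A and B.*

*(a) The law of $\ell^\infty$ is absolutely continuous if and only if $F_0$ and $F_1$ are mutually absolutely continuous.*

*(b) If $d\ge3$, this law has a density in $C^\infty(\mathbb R)$ if and only if $Ee^{p|L(X_0)|}<\infty$ for all $p>0$.*

*(c) If $L$ is bounded, then for all large $|\xi|$,*
$$|Ee^{i\xi\ell^\infty}|\le\exp\Big(-c\,\frac{(\log|\xi|)^{d-1}}{(\log\log|\xi|)^d}\Big).\tag{2}$$

*Examples.* Two distinct laws with the same finite support satisfy the conditions in all three parts. Two distinct Poisson laws satisfy those in (a) and (b). Any two distinct laws on $\mathbb Z$ with the same support satisfy that in (a), whatever their tails.

On trees no mixing assumption is needed. Take a rooted tree of bounded degree in which every vertex has at least two children. The root state has a law $\pi$ with positive entries. The states of the children of $v$ are drawn independently from row $\theta_v$ of a transition matrix $Q$. Observations are generated as before, and $\ell^\infty$ refers to the root.

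**Theorem 2.** *Grant Assumption A. Suppose that $L$ is bounded and that $Q$ has positive entries and distinct rows. Then $Y=\log\{(1-\ell^\infty)/\ell^\infty\}$ satisfies $|Ee^{i\xi Y}|\le C\exp(-|\xi|^c)$. In particular, $\ell^\infty$ has a $C^\infty$ density.*

### 2.2 Guarantees for the Empirical Bayes Procedure

Return to $\mathbb Z^d$. We test the $N$ sites of a cube $\Lambda$, using the observations on the set $\Lambda'$ of sites within distance $(\log N)^2$ of $\Lambda$. Let $\hat H$ estimate $H=(\beta,b,f_0,f_1)$ from these observations, and possibly from independent data, with $\hat\beta\ge0$ and $\hat f_j>0$.

Let $\hat\ell_i$ be the probability of $\sigma_i=-1$ under the Ising law on $\Lambda'$ with coupling $\hat\beta$, fields $\hat b+\frac12\log(\hat f_1/\hat f_0)(X_x)$, and any boundary condition. At level $t$, the procedure $\hat\varphi$ rejects $\hat K$ hypotheses with the smallest $\hat\ell_i$, where
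$$\hat K=\max\Big\{0\le k\le N:\sum_{j\le k}\hat\ell_{(j)}\le tk\Big\}.$$
For a procedure $\psi\in\{0,1\}^\Lambda$, with $0/0=0$, set
$$\mathrm{FDR}(\psi)=E\frac{\sum(1-\theta_i)\psi_i}{\sum\psi_i},\qquad \mathrm{mFDR}(\psi)=\frac{E\sum(1-\theta_i)\psi_i}{E\sum\psi_i},\qquad \mathrm{mTDR}(\psi)=\frac{E\sum\theta_i\psi_i}{N\pi_1}.$$
The nontrivial levels lie between $t_0=\operatorname{ess\,inf}\ell^\infty$ and $\pi_0$.

**Theorem 3.** *Let $d\ge2$, grant Assumptions A and B, and let $f_0,f_1$ be positive on a finite observation space. Suppose that $P(\|\hat H-H\|>\varepsilon_N)\le\varepsilon_N^2$, where $\varepsilon_N\ge N^{-1/2}$ and $\delta_N=\varepsilon_N(\log N)^d\to0$. Then for Lebesgue almost every $t\in(t_0,\pi_0)$,*
$$\mathrm{FDR}(\hat\varphi)=t+O(\delta_N),$$
$$\sup\{\mathrm{mTDR}(\psi):\mathrm{mFDR}(\psi)\le\mathrm{mFDR}(\hat\varphi)\}-\mathrm{mTDR}(\hat\varphi)=O(\delta_N^2).$$
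*The supremum includes procedures that know $H$ and observe $X$ on all of $\mathbb Z^d$.*

If $\varepsilon_N$ is $N^{-1/2}$ up to logarithms, the expected *total* number of true discoveries lost to this oracle is at most a power of $\log N$.

## 3 Ising Models in a Random Field

The posterior in the hidden model is an Ising measure with fields $h_x=b+\frac12L(X_x)$. We therefore study the local magnetisation $m=\nu_h[\sigma_0]$ for a general real random field $h$.

**Assumption C.**

1. Given some $\sigma$-field $\mathcal T$, the $h_x$ are independent, and their conditional laws belong to a fixed finite set $\mathcal L$ of laws on $\mathbb R$, none a point mass.
2. There are $C_0,c_0>0$ such that $E\prod_{x\in S}\gamma_{x,R}(h)\le(C_0e^{-c_0R})^{|S|}$ for every $R\ge1$ and every finite $R$-separated set $S$.

**Theorem 4.** *Let $d\ge2$ and $\beta>0$, and grant Assumption C. Then $m$ has a density. If $d\ge3$ and the laws in $\mathcal L$ have all exponential moments, the density is in $C^\infty(\mathbb R)$. If these laws have bounded support, $m$ satisfies (2).*

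**Corollary 5.** *The conclusions of Theorem 4 hold for independent, identically distributed, nonconstant fields whenever $d\geq 2$ and $0<\beta<\beta_c(d)$.*

Here is the idea of the proof. The effect of site $x$ on $m$ is measured by
$$I_x=\operatorname{Cov}_{\nu_h}(\sigma_0,\sigma_x)\ge0.$$
For each large $n$, at least of order $n^{d-1}$ sites have $I_x\asymp2^{-n}$ (Lemma 8). We resample the fields at a sparse subset of them. The response of $m$ is then nearly additive, with an error that is small *relative to* these exponentially small covariances (Lemma 6). The bound holds for complex perturbations too, and this gives cancellation that is exponential in the number of sites (Lemma 7). The relevant sites depend on the very fields being resampled, so we select them by a decision tree that never reads the selected fields (Proposition 9).

## 4 Discussion

### 4.1 Applicability of the Results

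*The dimension.* Theorem 1(a) fails for $d=1$. There $\operatorname{artanh}m$ is $h_0$ plus two terms obtained by iterating the maps $u\mapsto\operatorname{artanh}(\tanh\beta\,\tanh(h_x+u))$, which contract by $\tanh\beta$. With $q$ symbols, the support is covered by $q^{2k+1}$ intervals of length $C(\tanh\beta)^k$. It is therefore Lebesgue null if $q^2\tanh\beta<1$.

*Strict monotonicity.* For bounded $L$, the variable $\ell^\infty$ stays away from $0$ and $1$, so its distribution function cannot increase strictly on $[0,1]$. Theorem 3 needs only a finite positive derivative at the threshold. Absolute continuity supplies this at almost every level.

*Estimation.* Theorem 3 takes $\hat H$ as given. We do not construct estimators.

### 4.2 Extensions Left Open

We do not prove smoothness for $d=2$. Any proof must use more than the sizes of the influences. Indeed, for independent fair signs $u_x$, the sum $\sum_xu_x3^{-|x|}$ has a characteristic function of modulus at least $e^{-Cn^{d-1}}$ at $2\pi3^n$, so it has no smooth density when $d=2$.

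The half-line excluded by Assumption B is not covered. Nor are lattice priors without the FKG property.

## 5 Proofs

### 5.1 Proofs: Ising Models in a Random Field

Fix $h$, and write $\nu=\nu_h$ and $m_x=\nu[\sigma_x]$. Adding $s$ to $h_x$ reweights $\nu$ by a multiple of
$$1+z_x(\sigma_x-m_x),\qquad z_x=\frac{\tanh s}{1+m_x\tanh s}.\tag{3}$$
After such changes on a finite set $\Gamma$, the magnetisation at the origin is
$$\Psi(z)=\frac{\nu[\sigma_0\prod_{x\in\Gamma}(1+z_x(\sigma_x-m_x))]}{\nu[\prod_{x\in\Gamma}(1+z_x(\sigma_x-m_x))]}.$$
If only $z_x$ is nonzero, then $\Psi(z)=m+z_xI_x$ exactly.

**Lemma 6.** *Let $\Gamma\subset\mathbb Z^d\setminus B_R$ be finite and $R$-separated, with $\gamma_{x,R}(h)\le\varepsilon$ on $\Gamma$. On $\{z\in\mathbb C^\Gamma:\varepsilon\|z\|_1<1/4\}$ the function $\Psi$ is holomorphic, and*
$$\Big|\Psi(z)-m-\sum_xz_xI_x\Big|\le8\varepsilon\|z\|_1\sum_x|z_x|I_x.$$

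*Proof.* Let $g_x=\nu[\sigma_x\mid\sigma_y,\ y\notin B_R(x)]-m_x$. This is an increasing local function with $|g_x|\le\varepsilon$ and $\operatorname{Cov}_\nu(\sigma_0,g_x)=I_x$. Conditioning on the spins outside all the boxes gives
$$\Psi(z)-m=\frac{\operatorname{Cov}_\nu(\sigma_0,P_z)}{\nu[P_z]},\qquad P_z=\prod_x(1+z_xg_x).$$

Put $a=\varepsilon\|z\|_1$. For $v\in[-\varepsilon,\varepsilon]^\Gamma$, every partial product of the factors $1+z_xv_x$ is within $e^a-1\le2a$ of $1$. Hence $|\nu[P_z]-1|\le2a\le1/2$, which gives holomorphy. Moreover, the function
$$\Theta(v)=\prod_x(1+z_xv_x)-\sum_xz_xv_x$$
satisfies $|\partial_x\Theta|\le2a|z_x|$.

For complex $w$ with $|w|=1$, the function $2a\sum_x|z_x|g_x-\operatorname{Re}(w\Theta(g))$ is therefore increasing in $\sigma$. By FKG its covariance with $\sigma_0$ is nonnegative. Optimising over $w$ gives
$$\Big|\operatorname{Cov}_\nu(\sigma_0,P_z)-\sum_xz_xI_x\Big|\le2a\sum_x|z_x|I_x.$$
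Combining this with $|\nu[P_z]-1|\le 2a$ and $|\nu[P_z]|\geq 1/2$ proves the claim. ∎

**Lemma 7.** *Let $u$ be uniform on $\{-1,1\}^k$ and let $\phi\in\mathbb R^k$. If $F$ is holomorphic near the polydisc $\{\max_j|w_j|\le2\}$ and $|F|\le B$ on it, then*
$$\big|E[F(u)e^{i\sum_j\phi_ju_j}]\big|\le4B\exp\Big(-\frac14\sum_j\sin^2\phi_j\Big).$$

*Proof.* Write $F=\sum_{l\ge0}F^{[l]}$, with $F^{[l]}$ a homogeneous polynomial of degree $l$. Cauchy's estimate for $w\mapsto F(wu)$ gives $|F^{[l]}(u)|\le B2^{-l}$. On the cube, $F^{[l]}$ lies in the span of the orthonormal characters $\prod_{j\in S}u_j$ with $|S|\le l$.

The function $v(u)=\prod_j(\cos\phi_j+iu_j\sin\phi_j)$ has coefficients $\hat v(S)$ satisfying
$$\sum_{|S|\le l}|\hat v(S)|^2\le2^l\sum_S2^{-|S|}|\hat v(S)|^2=2^l\prod_j\big(1-\tfrac12\sin^2\phi_j\big).$$
By Cauchy–Schwarz, $|E[F^{[l]}v]|\le B2^{-l/2}\exp(-\frac14\sum_j\sin^2\phi_j)$. Sum over $l$. ∎

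For the rest of this subsection grant Assumption C. Fix $T\ge1$ so large that every law in $\mathcal L$ has the following two properties.

- It charges two subintervals of $[-T,T]$ at distance at least $2/T$.
- It gives mass at most $p_0$ to $\mathbb R\setminus[-T,T]$, where $p_0=p_0(d)$ is chosen in Lemma 8. If the laws are bounded, we take this mass to be zero.

Call $x$ *tame* if $|h_x|\le T$. By Lemma 11 in the appendix there is $\kappa\in(0,1)$ with
$$I_y\ge\kappa I_x\quad\text{for tame neighbours }x,y.\tag{4}$$
Fix $A\ge1$ such that $1/A\le|z_x|\le A$ in (3) whenever $1/T\le|s|\le2T$. Put $s_n=2^{-n}/(3A)$. A site is *active* at scale $n$ if it is tame and $\kappa s_n<I_x\le s_n$. Let $\mathcal N_n$ be the number of active sites, and let $\mathcal W$ be the $\sigma$-field generated by $(\max(|h_x|,T))_x$.

**Lemma 8.** *(a) There are countably many events in $\mathcal W$, with union of probability one, on each of which $\mathcal N_n\ge cn^{d-1}$ almost surely for all $n$ beyond a deterministic value. For bounded fields one event suffices.*

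*(b) If $d\ge3$ and the laws in $\mathcal L$ have all exponential moments, then $P(\mathcal N_n<n^{3/2}/(4d))=O(e^{-pn})$ for every $p$.*

*Proof.* A *contour* is the edge boundary $\partial V$ of a finite set $V\ni0$ such that $V$ and its complement are connected. We use the isoperimetric inequality $|\partial V|\ge|V|^{1-1/d}$, and the Peierls bound that there are at most $C^j$ contours with $j$ edges (Babson and Benjamini, 1999).

Call a contour good if at least half its edges have two tame endpoints. A contour with $j$ edges that is not good has at least $j/(4d)$ non-tame sites among at most $2j$ endpoints. This has probability at most $4^jp_0^{j/(4d)}$. Choose $p_0$ so that $4Cp_0^{1/(4d)}\le1/2$. The event $\mathcal E_k\in\mathcal W$ that all contours with at least $k$ edges are good then has probability at least $1-2^{1-k}$.

By Lemma 11 and Assumption C.2, $I_x\to0$ as $|x|\to\infty$, almost surely. For $0<s<I_0$, let $V_s$ be the component of $0$ in $\{x:I_x>s\}$, together with the finite components of its complement. Then $\partial V_s$ is a contour. Each of its edges, with inner endpoint $x$ and outer endpoint $y$, has $I_x>s\ge I_y$. If this contour is good, (4) gives at least $|\partial V_s|/(4d)$ tame outer endpoints with $\kappa s<I_y\le s$. They all lie in $V_{\kappa s}\setminus V_s$, so
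$$|V_{\kappa s}|\ge|V_s|+|V_s|^{1-1/d}/(4d).\tag{5}$$

(a) Work on $\mathcal E_k\cap\{\max_{B_k}|h_x|\le k'\}$, for integers $k\ge1$ and $k'\ge T$. By Lemma 11 there is a deterministic $s_*>0$ with $I_x>s_*$ on $B_k$. Thus $\partial V_s$ has at least $k$ edges, and is good, for all $s\le s_*$. Iterating (5) gives $|V_{\kappa^js_*}|^{1/d}\ge cj$. Hence $|\partial V_{s_n}|\ge cn^{d-1}$ for large $n$, which proves the bound. For bounded fields these events have probability one.

(b) Let $k=\lceil n^{3/4}\rceil$. Join $x\in B_k$ to $0$ by a fixed path of at most $dk+1$ distinct sites. Lemma 11 gives
$$I_x\ge c^{dk+1}\exp\Big(-4\sum_{y\text{ on the path}}|h_y|\Big).$$
For large $n$, the inequality $I_x\le s_n$ forces this sum to exceed $n/8$. For any $p$, that has probability at most $e^{-pn/8}C_p^{dk+1}$.

By a union bound, outside an event of superexponentially small probability we have $B_k\subset V_{s_n}$ and $\mathcal E_{k^2}$ holds. Then $\partial V_{s_n}$ has at least $k^{d-1}\ge k^2\ge n^{3/2}$ edges and is good. ∎

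Fix a Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes off $[-2,2]$. Put $\chi_n=2^n\chi(2^n\cdot)$ and $\Delta_n=\chi_n-\chi_{n-1}$. The Fourier transform of $\Delta_n$ is supported in $\Xi_n=\{2^{n-1}\le|\xi|\le2^{n+1}\}$.

**Proposition 9.** *Let $\Omega\in\mathcal W$ and $\rho=P(\Omega\cap\{m\in\cdot\})$. For large $n$ and $\sqrt n\le M\le n^{d-1}$,*
$$\sup_{\xi\in\Xi_n}|\hat\rho(\xi)|+\|\Delta_n*\rho\|_1\le CP(\Omega\cap\{\mathcal N_n<M\})+C\exp\big(-cM/(\log n)^d\big).$$

*Proof.* Put $\varepsilon=n^{-1}|B_{n^d}|^{-2}$ and $R=\lceil C_1\log n\rceil$, with $C_1$ a large constant.

*Step 1: a family of fair coins.* Let $h'$ be a conditionally independent copy of $h$ given $\mathcal T$. Call $x$ *switchable* if $|h_x|,|h'_x|\le T$ and $|h_x-h'_x|\ge1/T$. Given $(\mathcal T,h)$, tame sites are switchable independently, each with probability at least $c$.

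Independently of everything else, mark each site with probability $(4R+3)^{-d}$. A marked site is *isolated* if no other marked site lies within distance $2R+1$. Let $\Gamma_0$ be the set of isolated switchable sites in $B_{n^d}\setminus B_R$. It is $R$-separated. Let $\Gamma$ consist of those $x\in\Gamma_0$ for which $\gamma_{x,R}\le\varepsilon$ holds both for $h$ and for $h$ with $h_x$ replaced by $h'_x$.

For a deterministic finite set $\Gamma_*$, exchanging $h_x$ and $h_x'$ at sites of $\Gamma_*$ preserves the joint law. It also preserves the event $\{\Gamma=\Gamma_*\}$, because the box of radius $R$ around an isolated site contains no other isolated site.

Let $\mathcal G$ be generated by $\Gamma$, the fields off $\Gamma$, and the unordered pairs $\{h_x,h'_x\}$ for $x\in\Gamma$. Given $\mathcal G$, the signs $\omega_x=\operatorname{sign}(h_x-h_x')$, $x\in\Gamma$, are therefore independent and fair. Also $\Omega\in\mathcal G$, since sites of $\Gamma$ are tame.

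*Step 2: many coins are active.* We show that, for $K=\lceil c_1M/R^d\rceil$ with $c_1$ small,
$$P(\mathcal N_n\ge M,\ \Gamma\text{ has fewer than }K\text{ active sites})\le Ce^{-cK}.\tag{6}$$

By Lemma 11, all active sites lie in $B_{n^d}$ unless $\gamma_{0,n^d}(h)>\kappa s_n$. This exception has probability at most $C2^ne^{-c_0n^d}\le Ce^{-K}$. Otherwise, on $\{\mathcal N_n\geq M\}$, at least $M/2$ active sites lie in $B_{n^d}\setminus B_R$. Given $(\mathcal T,h)$, each belongs to $\Gamma_0$ with probability at least $cR^{-d}$.

Tile the lattice by cubes of side $2R+2$, and colour them periodically with $3^d$ colours. Each cube contains at most one point of $\Gamma_0$. The intersections of $\Gamma_0$ with cubes of one colour are conditionally independent. Apply Chernoff's bound to the colour containing the most of these active sites. It shows that $\Gamma_0$ has at least $2K$ active sites, except with probability $Ce^{-cK}$.

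Finally, $\langle\sigma_x\rangle^\pm_{B_R(x),h}=\tanh(h_x+w^\pm)$, where $|w^\pm|\le2d\beta$ and $w^\pm$ does not depend on $h_x$. Changing $h_x$ within $[-T,T]$ thus changes $\gamma_{x,R}$ by a bounded factor. So every $x\in\Gamma_0\setminus\Gamma$ has $\gamma_{x,R}(h)>c\varepsilon$. By Assumption C.2 and a union bound over $R$-separated sets,
$$P(|\Gamma_0\setminus\Gamma|\ge K)\le\big(|B_{n^d}|\,C_0e^{-c_0R}/(c\varepsilon)\big)^K\le e^{-K}$$
if $C_1$ is large. This proves (6).

*Step 3: selecting coins without reading them.* Condition on $\mathcal G$, so that $m$ is a function of $\omega\in\{-1,1\}^\Gamma$. Let $D_x(\omega)$ be the increase in $m$ when $\omega_x$ goes from $-1$ to $1$, the other signs being fixed.

Taking $\omega$ as the reference configuration in (3) gives $D_x(\omega)=|z_x|I_x$, where $z_x$ corresponds to flipping $\omega_x$. With $r=2^{-n}/3$ and $\alpha=\kappa/A^2$, every active $x\in\Gamma$ therefore has
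$$\alpha r\le D_x(\omega)\le r.\tag{7}$$

Lemma 6 applies with any reference configuration. Put $\zeta=32A/n$, so that $16\varepsilon\|z\|_1|\Gamma|\le\zeta$ whenever $\max|z_x|\le2A$. Suppose that $\omega'$ agrees with $\omega$ off a set $U$ containing $x$. Apply the lemma, with reference $\omega$, to the two configurations defining $D_x(\omega')$, and subtract. This gives
$$|D_x(\omega')-D_x(\omega)|\le\zeta\max_{y\in U}D_y(\omega).\tag{8}$$
Take $n$ so large that $\zeta\le\alpha/8$.

Write $\omega^U$ for $\omega$ with its signs on $U$ replaced by $-1$. Start from $U=\Gamma$. While some $x\in U$ has $D_x(\omega^U)>2r$, take the first maximiser of $D_x(\omega^U)$ over $U$ in a fixed order, read its sign, and remove it from $U$. When this stops, put
$$S=\{x\in U:D_x(\omega^U)\ge\alpha r/2\}$$
and read the signs on $U\setminus S$. This decision tree never reads a sign in $S$. Conditionally on the leaf reached, the signs on $S$ are independent and fair.

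By (8) with reference $\omega^U$, a site removed during the loop has $D_x(\omega)>2r(1-\zeta)>r$, so it is not active. For the final $U$ and $x\in U$, (8) shows that $D_x$ differs from $D_x(\omega^U)$ by at most $\alpha r/4$, whatever the signs on $U$. By (7), $S$ therefore contains every active site of $\Gamma$. Moreover, throughout the leaf,
$$\alpha r/4\le D_x\le3r\qquad(x\in S).\tag{9}$$

*Step 4: cancellation on a leaf.* Consider a leaf with $k=|S|\ge K$, and let $\rho'$ be the conditional law of $m$ on it. Use as reference the configuration with all signs on $S$ equal to $-1$, and let $\bar z_x$ be the value in (3) that flips $x$. Substitute $z_x=\bar z_x(1+u_x)/2$ in Lemma 6 to get
$$m=\text{constant}+\tfrac12\sum_{x\in S}D_xu_x+\mathcal R(u),$$
with $D_x$ evaluated at the reference. Here $\mathcal R$ is holomorphic near the polydisc of radius $2$, and $|\mathcal R|\le3\zeta r$ on it.

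For $\xi\in\Xi_n$, (9) gives $\alpha/48\le|\xi D_x/2|\le1$, and $|\xi\mathcal R|\le1$. Lemma 7 with $F=e^{i\xi\mathcal R}$ yields
$$\sup_{\Xi_n}|\hat\rho'|\le Ce^{-c_2k}.$$

By (9), $\rho'$ is supported in an interval of length $2^{-n}k$. Translate and dilate it by $2^n$ to obtain a law $\rho''$ on $[-k,k]$. Fourier inversion gives $\|\Delta_0*\rho''\|_\infty\le Ce^{-c_2k}$. Also $|\Delta_0*\rho''(s)|\le Cs^{-2}$ for $|s|\ge2k$. Splitting the integral at $|s|=2ke^{c_2k/2}$ gives
$$\|\Delta_n*\rho'\|_1=\|\Delta_0*\rho''\|_1\le Ce^{-c_2k/4}.$$

On leaves with $|S|<K$, use the trivial bounds $1$ and $\|\Delta_0\|_1$. Average over the leaves and over $\mathcal G$ on $\Omega$, and apply (6). ∎

*Proof of Theorem 4.* Let $\Omega$ be one of the events in Lemma 8(a). Proposition 9 with $M=cn^{d-1}$ gives, for large $n$,
$$\sup_{\Xi_n}|\hat\rho|+\|\Delta_n*\rho\|_1\le C\exp\big(-cn^{d-1}/(\log n)^d\big).$$
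This is summable because $d\ge2$. Hence $\chi_n*\rho$ converges in $L^1$. It also converges to $\rho$ as a distribution, so $\rho$ is absolutely continuous. The events cover the probability space up to a null set, so $m$ has a density.

For bounded fields $P(\Omega)=1$, and the display gives (2). Under the hypotheses of Lemma 8(b), take $\Omega$ to be the whole space and $M=n^{3/2}/(4d)$. The characteristic function of $m$ then decays faster than every power, so the density is $C^\infty$. ∎

*Proof of Corollary 5.* Ding, Song and Sun (2023) prove that boundary influence is largest at zero field: $\gamma_{x,R}(h)\le\gamma_{x,R}(0)$ for every $h$. Assumption C.2 now follows from (1) with $b=0$. Assumption C.1 holds with $\mathcal T$ trivial. ∎

### 5.2 Proofs: The Law of the ℓ-values

**Lemma 10.** *Suppose that $F_0,F_1$ are mutually absolutely continuous, and put $h_x=b+\frac12L(X_x)$. For every finite $R$-separated set $S$,*
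$$E\prod_{x\in S}\gamma_{x,R}(h)\le\gamma_{0,R}(b)^{|S|}.$$

*Proof.* Condition on the spins outside the boxes. The boxes become independent, so it suffices to treat one box $B=B_R(x)$ with an arbitrary prior boundary condition $\eta$. Write $E_\eta$ for the corresponding expectation over spins and observations.

The law of $L$ under $F_1$ has the increasing density $e^u$ with respect to its law under $F_0$, and so dominates it stochastically. The law of $(h_y)_{y\in B}$ is therefore stochastically increasing in $\eta$. It follows that
$$E_\eta\langle\sigma_x\rangle^+_{B,h}\le E_+\langle\sigma_x\rangle^+_{B,h}=\langle\sigma_x\rangle^+_{B,b}.$$
The equality holds because, under $E_+$, the inner expectation is the posterior mean. In the same way $E_\eta\langle\sigma_x\rangle^-_{B,h}\ge\langle\sigma_x\rangle^-_{B,b}$. Subtract. ∎

*Proof of Theorem 1.* If the emission laws are not mutually absolutely continuous, then with positive probability $X_0$ determines $\theta_0$. In that case $\ell^\infty$ has an atom at $0$ or $1$, and the moment condition in (b) fails.

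Otherwise $L$ is finite, and by Assumption A it is nonconstant under each emission law. Thus $h_x=b+\frac12L(X_x)$ satisfies Assumption C.1 with $\mathcal T$ generated by $\theta$. Lemma 10 and (1) give Assumption C.2.

Given $X$ and the spins off $B_R$, the spins in $B_R$ follow the Ising law with fields $h$. Hence both $E[\sigma_0\mid X]$ and $m$ lie between $\langle\sigma_0\rangle^-_{B_R,h}$ and $\langle\sigma_0\rangle^+_{B_R,h}$. Letting $R\to\infty$ shows that $\ell^\infty=(1-m)/2$ almost surely. Theorem 4 gives (a), (c) and sufficiency in (b).

For necessity in (b), note that $m=\tanh(h_0+w)$ with $|w|\le2d\beta$. Thus $\min(\ell^\infty,1-\ell^\infty)\le Ce^{-|L(X_0)|}$. A density in $C^\infty(\mathbb R)$ supported on $[0,1]$ vanishes to every order at both endpoints. So $P(|L(X_0)|>u)=O(e^{-pu})$ for every $p$. ∎

*Proof of Theorem 2.* Let $Y_v$ be the log-likelihood ratio of $\theta_v=1$ against $\theta_v=0$ for the observations in the subtree of $v$. It exists as an almost sure limit by martingale convergence, and satisfies
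$$Y_v=L(X_v)+\sum_{w\text{ child of }v}g(Y_w),\qquad g(y)=\log\frac{Q_{10}+Q_{11}e^y}{Q_{00}+Q_{01}e^y}.$$
Its value at the root differs from $Y$ by a constant.

Since $g$ and $L$ are bounded, there is a compact interval $J\ni0$ containing the right side of the recursion for all real inputs. The derivative $g'$ is a difference of two distinct translates of the logistic function. Hence $0<a_0\le|g'|\le a_1<1$ on $J$. On a complex $\delta$-neighbourhood of $J$, the function $g$ is holomorphic with $|g'|\le1$ and $|g''|\le C$.

Let $\xi$ be large and put $n=\lfloor a\log\xi\rfloor$, with $a>0$ small. Choose $K=2^n$ vertices $v_1,\dots,v_K$ at depth $n$, and an infinite descending ray $v_j=v_{j,0},v_{j,1},\dots$ from each. Condition on $\theta$ and on all observations off these rays. The root value is then $\Phi(Y_{v_1},\dots,Y_{v_K})$ for a function $\Phi$ on $J^K$.

Each $\partial_j\Phi$ is a product of $n$ values of $g'$. By induction towards the root, a complex perturbation $w$ of the inputs with $\|w\|_1<\delta$ moves every intermediate value by at most $\|w\|_1$. Thus $\Phi$ is holomorphic under such perturbations, with second partial derivatives bounded by $Cn$. On $J^K$ we have $|\partial_j\Phi|\ge a_0^n$, and $\log|\partial_j\Phi|$ is $Cn$-Lipschitz for $\|\cdot\|_1$.

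Along a ray, $Y_{v_j}=G_{j,l}(Y_{v_{j,l}})$. Here $G_{j,l}:J\to J$ is a composition of $l$ maps of the form $\text{constant}+g$, determined by the observations before $v_{j,l}$. Since $a_1<1$ and $\log|g'|$ is Lipschitz on $J$, the values of $|G'_{j,l}|$ on $J$ agree up to a factor bounded uniformly in $l$.

Read the first $l_0=\lceil C_2n\rceil$ observations on every ray, with $C_2$ chosen so that $nKa_1^{l_0}\le1$. The box $\prod_jG_{j,l_0}(J)$ has $\|\cdot\|_1$-diameter at most $C/n$. On this box, $|\partial_j\Phi|$ is within a constant factor of its value $p_j$ at the centre.

Fix a small constant $\alpha>0$. Continue reading ray $j$ until the first $l\ge l_0$ with $\xi p_j|G'_{j,l}(0)|\le\alpha$. For $a$ small and $\xi$ large we have $\xi a_0^{n+l_0}>\alpha$. Hence $l>l_0$, and the stopping value is at least $c\alpha$. Put $x_j=v_{j,l}$. Its observation has not been read.

Draw an independent $X'_j\sim F_{\theta_{x_j}}$. Reveal the unordered pairs $\{X_{x_j},X_j'\}$ and all other observations. The gaps $|L(X_{x_j})-L(X'_j)|$ are conditionally independent given the stopping sites, and each exceeds a fixed positive constant with probability at least $c$. Except with probability $Ce^{-cK}$, at least $cK$ of them do so.

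Given what has been revealed, $Y_{v_j}=y_j+w_ju_j$, where the $u_j$ are independent fair signs and $y$ lies in the box above. The modulus of $\phi_j=\xi w_j\partial_j\Phi(y)$ is comparable to $\alpha$ times the $j$th gap. Choose $\alpha$ so that all $|\phi_j|\le1$. Outside the exceptional event, $\sum_j\sin^2\phi_j\ge cK$.

For $a$ small we also have $\|w\|_1\le Ka_0^{-n}/\xi\le\xi^{-2/3}$. On the polydisc $\max|u_j|\le2$, the difference between $\xi\Phi((y_j+w_ju_j)_j)$ and its affine part is then at most $Cn\xi^{-1/3}\le1$. Lemma 7 bounds the conditional characteristic function by $Ce^{-cK}$.

Since $K\ge\xi^{a\log2}/2$, the stated decay follows. Thus $Y$ has a compactly supported $C^\infty$ density, and so does $\ell^\infty$. ∎

### 5.3 Proofs: FDR Control and Power

*Proof of Theorem 3.* Let $G$ be the distribution function of $\ell^\infty$, let $q$ be its quantile function, and put $W(y)=\int_0^yq$.

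By Theorem 1, $G$ is absolutely continuous. Hence $q$ is strictly increasing, and $0<G'(q(y))<\infty$ for almost every $y$. The map $y\mapsto W(y)/y$ is a locally Lipschitz increasing bijection from $(0,1)$ to $(t_0,\pi_0)$, so it sends null sets to null sets. For almost every $t$, there are therefore $y_*\in(0,1)$ and $\lambda=q(y_*)>t$ with
$$W(y_*)=ty_*,\qquad G(\lambda)=y_*,\qquad0<G'(\lambda)<\infty.$$
Fix such a $t$. Constants may now depend on it.

Let $\hat G$ be the empirical distribution function of the $\hat\ell_i$, and let $\hat W$ be its integrated quantile function. Write $d_{\rm L}$ for the Lévy distance, and put
$$Z=\max_{i\in\Lambda}|\hat\ell_i-\ell_i^\infty|+d_{\rm L}(\hat G,G)+1/N.\tag{10}$$
Lemma 12 gives $EZ^2\le C\delta_N^2$. By definition,
$$G(s-Z)-Z\le\hat G(s)\le G(s+Z)+Z\quad\text{for all }s.\tag{11}$$
In particular, $\|\hat W-W\|_\infty\le\int_0^1|\hat G-G|\le3Z$.

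Suppose that $Z\le z_0$, a small constant. The convex function $W(y)-ty$ is at most $-c(y_*-y)$ on $[y_*/2,y_*]$ and at least $c(y-y_*)$ on $[y_*,1]$. Since $\hat K$ is the largest $k$ with $\hat W(k/N)\le tk/N$, we obtain
$$\hat K/N=y_*+O(Z),\qquad N^{-1}\sum_i\ell_i^\infty\hat\varphi_i=ty_*+O(Z).\tag{12}$$
Then (11) and $G'(\lambda)>0$ give $\hat\ell_{(\hat K)}=\lambda+O(Z)$.

Put $\varphi_i^*=\mathbf 1\{\ell_i^\infty\le\lambda\}$. If $\hat\varphi_i\ne\varphi_i^*$, both $\ell^\infty_i$ and $\hat\ell_i$ are within $CZ$ of $\lambda$. By (11) and $G'(\lambda)<\infty$, there are at most $CNZ$ such indices. Hence
$$\sum_i(\ell_i^\infty-\lambda)(\hat\varphi_i-\varphi_i^*)\le CNZ^2.\tag{13}$$
After enlarging the constants, (12), (13) and the estimate $\sum_i\ell_i^\infty\hat\varphi_i/\hat K=t+O(Z)$ hold trivially when $Z>z_0$.

By conditioning on the data, $1-\theta_i$ may be replaced by $\ell_i^\infty$ in all three error and power rates. Taking expectations gives $\mathrm{FDR}(\hat\varphi)=t+O(\delta_N)$ and $a:=\mathrm{mFDR}(\hat\varphi)\to t$.

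If $\mathrm{mFDR}(\psi)\le a$, then $E\sum_i(\ell_i^\infty-a)(\psi_i-\hat\varphi_i)\le0$. Use the identity
$$(\lambda-a)(1-\ell)=(1-\lambda)(\ell-a)-(1-a)(\ell-\lambda)$$
and the pointwise inequality $(\ell_i^\infty-\lambda)\psi_i\ge(\ell_i^\infty-\lambda)\varphi_i^*$. With (13), they give
$$(\lambda-a)N\pi_1\{\mathrm{mTDR}(\psi)-\mathrm{mTDR}(\hat\varphi)\}\le(1-a)E\sum_i(\ell_i^\infty-\lambda)(\hat\varphi_i-\varphi_i^*)\le CN\delta_N^2.$$
Since $\lambda-a\to\lambda-t>0$, the theorem follows. ∎

## Appendix A. Auxiliary Results

**Lemma 11.** *There is $c=c(\beta,d)\in(0,1)$ such that, for every real field $h$ and all neighbours $x,y$,*
$$I_0\ge ce^{-2|h_0|},\qquad I_y\ge ce^{-2|h_x|-2|h_y|}I_x.$$
*Also $I_x\le\gamma_{0,R}(h)$ whenever $x\notin B_R$.*

*Proof.* The first bound follows from $I_0=1-m^2$ and $|m|\le\tanh(|h_0|+2d\beta)$.

For the second, condition on $\sigma_x$. Conditional means are affine in $\sigma_x$, and conditional covariances of spins are nonnegative. The law of total covariance gives
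$$I_y\ge I_x\,\frac{\operatorname{Cov}(\sigma_x,\sigma_y)}{\operatorname{Var}(\sigma_x)}\ge I_x\operatorname{Cov}(\sigma_x,\sigma_y).$$
By FKG, the last covariance is at least the mean of the conditional covariance given all other spins. For two spins with effective fields $u,v$, this conditional covariance is $8\sinh(2\beta)/\mathcal Z^2$, where the normalising constant satisfies $\mathcal Z\le4e^{\beta+|u|+|v|}$. Here $|u|\le|h_x|+2d\beta$ and $|v|\le|h_y|+2d\beta$, which proves the second bound.

For the last bound, the conditional mean of $\sigma_0$ given the spins off $B_R$ is within $\gamma_{0,R}(h)$ of $m$. ∎

**Lemma 12.** *In the setting of Theorem 3, the variable $Z$ in (10) satisfies $EZ^2\le C\delta_N^2$.*

*Proof.* Choose $R=\lceil C\log N\rceil$ with $\gamma_{0,R}(b)\le N^{-3}$, and put $\bar\ell_i=(1-\langle\sigma_i\rangle^+_{B_R(i),h})/2$. Then $|\ell_i^\infty-\bar\ell_i|\le\gamma_{i,R}(h)$, and $E\gamma_{i,R}(h)\le N^{-3}$ by Lemma 10.

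For large $N$ we have $B_R(i)\subset\Lambda'$. So $\hat\ell_i$ lies between the null probabilities computed in $B_R(i)$ with the estimated parameters and the two constant boundary conditions. When $\|\hat H-H\|\le\varepsilon_N$, substituting the true parameters changes the exponent in that box, and hence these probabilities, by at most $CR^d\varepsilon_N$. Therefore
$$E\max_i\big(|\hat\ell_i-\bar\ell_i|+|\ell_i^\infty-\bar\ell_i|\big)^2\le C\delta_N^2.$$

Let $\bar G$ be the common distribution function of the $\bar\ell_i$, and let $\bar G_N$ be their empirical distribution function. Markov's inequality gives $d_{\rm L}(\bar G,G)\le1/N$. Also $d_{\rm L}(\hat G,\bar G_N)\le\max_i|\hat\ell_i-\bar\ell_i|$. It remains to bound $d_{\rm L}(\bar G_N,\bar G)$.

By monotone coupling, conditioning on the spins outside $B_{2R}(i)$ changes the prior law on $B_R(i)$ by at most $|B_R|\gamma_{0,R}(b)\le1/N$ in total variation. For $|i-i'|>3R$, the law of $(\bar\ell_i,\bar\ell_{i'})$ is thus within $1/N$ of the product of its marginals.

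Let $\mathcal D_j$ be the partition of $(0,1]$ into intervals of length $2^{-j}$. Apply the last bound to the event that the two variables fall in the same interval. Summing over $i,i'$ gives
$$E\sum_{D\in\mathcal D_j}(\bar G_N(D)-\bar G(D))^2\le CR^d/N.$$

Put $J=\lceil\log_2N\rceil$. Each interval $(0,k2^{-J}]$ is a disjoint union of dyadic intervals, at most one of each length. Hence
$$d_{\rm L}(\bar G_N,\bar G)\le2^{-J}+\sum_{j=0}^J\Big(\sum_{D\in\mathcal D_j}(\bar G_N(D)-\bar G(D))^2\Big)^{1/2}.$$
The second moment of the right side is at most $C(\log N)^{d+2}/N$. This is at most $C\delta_N^2$ because $d\ge2$. ∎
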